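# Multi-Observation POMDPs: The Cost of Robustness Under Sensor Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-observation POMDP is a finite set of POMDPs that differ only in their observation functions, or *sensors*. We ask how far its robust value can fall below the optimal value of its worst environment. Rewards are never observed, transition probabilities are positive, and the sensors are arbitrary. For horizon $H$, $n$ environments, and observation set $Z$, let $K=\min\{|Z|,\log_2 n,H\}$. First, we prove a dichotomy decided by a rank test on the transition matrices: the worst-case loss is either $\Theta(H^{2/3}K^{1/3})$ or $\Omega(H^{5/6}+H^{3/4}K^{1/4})$. Second, we show that almost every set of two or more transition matrices has the first rate, and that the second rate is exact for almost every single matrix. The upper bounds come from policies that calibrate the sensor against the known dynamics. In contrast, uncertain transitions can cost $\Omega(H)$ under every known sensor with fewer observations than states.

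## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe an agent that controls a system through an imperfect sensor. When several models of the system are plausible, Bovy et al. [1] collect them in a *multi-environment POMDP* (ME-POMDP) and seek one policy with the best worst-case reward. They single out two subclasses. The environments of a *multi-observation POMDP* (MO-POMDP) share their transitions, and those of a *partially observable multi-environment MDP* (PO-MEMDP) share their sensor.

Two findings in their experiments call for a theory. Robust values tend to lie near the optimal values of the individual environments, and MO-POMDPs tend to have higher values than PO-MEMDPs [1, Section 6]. We therefore ask: **how much reward can an uncertain sensor cost, and is it cheaper than uncertain dynamics?**

The agent cannot find a good policy by trial and error, because it never sees its rewards. It must infer what its observations mean by comparing their statistics with the known dynamics. The candidate sensors may be rank-deficient, nearly uninformative, or relabelings of one another, so it is not evident that this is possible.

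**Contributions.**

1. **Tight bounds on the cost of robustness.** We determine the worst-case cost of sensor uncertainty for almost all dynamics, jointly in the horizon and the numbers of environments and observations. We also show that no positive dynamics have a horizon exponent strictly between $2/3$ and $5/6$. Table 1 summarizes the results.

2. **Calibration of arbitrary sensors.** We prove that, for almost every Markov chain, correlations of order at most three determine *every* sensor, with a uniform error bound. We turn this fact into policies that attain the optimal rates.

| Known | Uncertain | Worst-case cost |
|---|---|---|
| Almost any set of two or more transition matrices | Sensor | $\Theta(H^{2/3}K^{1/3})$ |
| Almost any single transition matrix | Sensor | $\Theta(H^{5/6}+H^{3/4}K^{1/4})$ |
| Any sensor with fewer observations than states | Transitions | $\Theta(H)$ |

*Table 1: The cost of robustness, with constants depending on the known component.*

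## 2 Related Work

Work following [1] has concentrated on computation. The finite-horizon problem is PSPACE-complete [2], and it remains hard when the environments only relabel fully observed states [3]. Kraske et al. [4] analyze how a given policy tolerates sensor perturbations. We instead bound the reward that the best robust policy must give up.

Regret bounds for learning POMDPs typically assume observed rewards and a quantitative rank condition on the observations [5, 6]. Classical identifiability theorems for hidden Markov models require the transitions and the sensor to be jointly generic [7]. These results do not cover a sensor chosen adversarially after the dynamics and the horizon are fixed. To our knowledge, ours are the first tight bounds for that setting.

The closest statistical work is by Abraham et al. [8], who use three consecutive observations to obtain minimax estimation rates for nearly independent *two-state* hidden Markov models. Third moments, and the resulting sixth-power sample complexity, also govern multireference alignment [9]. Separating the terms of temporal correlations through distinct eigenvalues is an idea from scenery reconstruction [10]. Wang et al. [11] identify a sensor from sufficiently many known state distributions, as our simpler estimator does. Our moment theorem holds for any number of states and uniformly over all sensors.

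The exponent $2/3$ reflects the cost of exploration familiar from partial monitoring [12]. Our proofs also use minimum-distance estimation [13], Assouad's hypercube method [14], and a convexity argument for bounding the span of value functions in the style of Platzman [15].

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$. Distributions are row vectors, functions are column vectors, and $\circ$ is the entrywise product. We fix a finite state set $S$ with $d=|S|-1\ge1$. A *sensor* is a stochastic matrix $O\in\mathbb R^{S\times Z}$, and we set $\|O-O'\|=\max_s\|O(s)-O'(s)\|_1$.

*Positive dynamics* are a finite nonempty set $\mathcal T$ of stochastic $S\times S$ matrices whose smallest entry $\kappa$ is positive. Constants $C,c>0$ may change from line to line. They, and the constants in asymptotic notation, depend only on $\mathcal T$. "Almost every" refers to Lebesgue measure on stochastic matrices.

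**Definition 1 (MO-POMDP).** A MO-POMDP $\mathcal M$ over $\mathcal T$ consists of finite sets $A$ and $Z$ of actions and observations, a matrix $T_a\in\mathcal T$ for each action, a reward $R\colon S\times A\to[-1,1]$, an initial distribution $b$, a horizon $H$, and sensors $O_1,\dots,O_n$. Every matrix in $\mathcal T$ belongs to at least one action, and several actions may share a matrix.

As in [3], sensors depend only on the state, and the reward is shared. If rewards may differ, repeating the game in [1, Proposition 1] already gives a loss linear in $H$.

In environment $\mathcal M_i$, we have $s_1\sim b$. At step $t$, the agent plays $a_t$ and earns $R(s_t,a_t)$. The state moves to $s_{t+1}\sim T_{a_t}(s_t)$, and the agent observes $z_t\sim O_i(s_{t+1})$. A policy $\pi$ maps histories $h_t=(a_1,z_1,\dots,a_t,z_t)$ to distributions on actions. Its expected total reward is $V^\pi_{\mathcal M_i}$. The individual and robust values are
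$$V^*_{\mathcal M_i}=\max_\pi V^\pi_{\mathcal M_i},\qquad V^*_{\mathcal M}=\max_\pi\min_i V^\pi_{\mathcal M_i}.$$
PO-MEMDPs are defined analogously, with one sensor and $n$ transition functions.

## 4 The Cost of Robustness

### 4.1 Uncertain Sensors

We compare the robust value with what the agent could guarantee if the adversary had to announce its choice.

**Definition 2 (Cost of robustness).** We set $\operatorname{cost}(\mathcal M)=\min_iV^*_{\mathcal M_i}-V^*_{\mathcal M}$.

**Problem 1.** Given $\mathcal T$, determine the supremum $\operatorname{cost}_{\mathcal T}(H,n,Z)$ of $\operatorname{cost}(\mathcal M)$ over all MO-POMDPs over $\mathcal T$ with horizon $H$, observations $Z$, and at most $n$ environments.

Throughout, $H,n,|Z|\ge2$ and $K=\min\{|Z|,\log_2n,H\}$. The answer depends on whether the agent can move the state distribution in every direction without using its observations.

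**Definition 3 (Excitable dynamics).** Let $\bar\nu$ be the stationary distribution of the average of the matrices in $\mathcal T$. Let $U_L$ be the span of the vectors $\bar\nu T_w$, where $w$ ranges over words of $L$ matrices from $\mathcal T$ and $T_w$ is their product. We call $\mathcal T$ *excitable* if $U_d=\mathbb R^S$.

Stationarity gives $U_L\subseteq U_{L+1}=\sum_{T\in\mathcal T}U_LT$. The sequence therefore stabilizes by $L=d$, and $U_d$ is invariant under $\mathcal T$. In particular, excitability can be tested in polynomial time.

**Theorem 1.** *Let $\mathcal T$ be positive dynamics. If $\mathcal T$ is excitable, then*
$$\operatorname{cost}_{\mathcal T}(H,n,Z)=\Theta\big(H^{2/3}K^{1/3}\big).$$
*Otherwise,*
$$\operatorname{cost}_{\mathcal T}(H,n,Z)=\Omega\big(H^{5/6}+H^{3/4}K^{1/4}\big).$$

The proof is in Appendix A.1. The lower bounds use weak sensors that differ only by swapping labels. For $\sigma\in\{\pm1\}^k$ and a suitable function $g$, we take
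$$O_\sigma(s)(j,y)=\frac{1+\delta\,\sigma_j\,y\,g(s)}{2k},\qquad (j,y)\in[k]\times\{\pm1\}.\tag{1}$$
Knowing $\sigma$ is worth order $\delta$ per step. Exciting the state reveals $\sigma$ through a signal of size $\delta$, but it costs reward. Without excitation, pair correlations of size $\delta^2$ reveal the relative signs, while the overall sign first appears at order $\delta^3$. These three signals produce the three terms in Theorem 1.

A single matrix is never excitable, since the actions then do not influence the state. Even so, the cost is almost always sublinear.

**Theorem 2.** *(a) For $m\ge2$, almost every $m$-tuple of stochastic matrices is excitable. (b) For almost every stochastic matrix $T$,*
$$\operatorname{cost}_{\{T\}}(H,n,Z)=\Theta\big(H^{5/6}+H^{3/4}K^{1/4}\big).$$

In case (b), two environments are as costly, up to constants, as $2^{H^{1/3}}$ environments. Our upper bounds compare the policy with $V^*_{\mathcal M_i}$ in each environment separately, so the same rates hold for minimax regret.

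**Remark 1.** Theorem 2(b) needs an exceptional set. Take a symmetric two-state chain with a uniform start, and pay $\pm1$ for a correct or incorrect guess of the state. Let one sensor report the state and the other its opposite. Each environment has value at least $H-1$. Swapping both the states and the sensors preserves the history, so the robust value is at most $0$.

### 4.2 Uncertain Transitions

Exchanging the roles of the sensor and the dynamics changes the answer.

**Theorem 3.** *Let $O$ be any sensor of rank less than $|S|$. There is a PO-MEMDP with sensor $O$, two environments, positive transitions, and a shared reward in $[-1,1]$, whose cost of robustness is at least $(H-1)/(2|S|)$.*

Thus almost all known dynamics make every set of sensors asymptotically free per step. When $|Z|<|S|$, no known sensor does the same for every set of dynamics.

## 5 Algorithms for MO-POMDPs

Our policies estimate the sensor and then plan as if the estimate were correct. The proofs for this section are in Appendix A.2.

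### 5.1 Planning with an Estimated Sensor

Let $M_t(O)$ be the optimal $t$-step value under sensor $O$, maximized over the initial state. The *$O$-greedy policy* for $t$ steps starts from an arbitrary belief, updates it using $O$, and plays Bellman-optimal actions for $O$. After an observation that is impossible under $O$, it resets its belief to the uniform distribution.

**Proposition 1.** *Let $B=2+2/\kappa^2$. If the true sensor is $O'$, then from every initial state the $O$-greedy policy earns in expectation at least*
$$M_t(O')-2B-2Bt\,\|O-O'\|.$$

### 5.2 Calibrating the Sensor

Consider a single matrix $T$ with stationary distribution $\nu$. For $f\in\mathbb R^S$ and $F=\operatorname{diag}(f)$, define
$$\mathbf m_2(f)=\Big(\nu f,\ (\nu FT^tf)_{t\in[2d]}\Big),\qquad \mathbf m_3(f)=\Big(\mathbf m_2(f),\ (\nu FT^tFT^{t'}f)_{t,t'\in[d]}\Big).$$
If $f=O\varphi$ for a function $\varphi$ on $Z$, these are stationary moments of the visible process $\varphi(z_t)$. The next result is the main ingredient of Theorem 2(b).

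**Proposition 2.** *For almost every $T$, there is a constant $C$ such that all $f,f'\in[-1,1]^S$ satisfy*
$$\|f\|_\infty^2\le C\|\mathbf m_2(f)\|_\infty,\qquad \|f-f'\|_\infty^3\le C\|\mathbf m_3(f)-\mathbf m_3(f')\|_\infty.\tag{2}$$

Applying the second inequality to all relevant $\varphi$ at once would give an error of order $(K/N)^{1/6}$ from $N$ samples, which is suboptimal. We use pair correlations to locate the row space of the sensor first. Third moments are then needed for only $|S|$ functions.

**Proposition 3.** *Let $K_0=\min\{|Z|,\log_2n\}$. Suppose the agent uses independent, uniformly random matrices from $\mathcal T$ for $N$ steps. There is an estimate $\hat O\in\{O_1,\dots,O_n\}$ such that, in every environment $i$:*

*(a) $\mathbb E\|\hat O-O_i\|\le C(K_0/N)^{1/2}$ if $\mathcal T$ is excitable;*

*(b) $\mathbb E\|\hat O-O_i\|\le C\big(N^{-1/6}+(K_0/N)^{1/4}\big)$ if $\mathcal T=\{T\}$ and $T$ satisfies (2).*

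**Algorithm 1 (Calibrate and plan).**

- *Excitable dynamics.* Use random matrices for $N=\lceil H^{2/3}K^{1/3}\rceil$ steps. Compute $\hat O$, and follow the $\hat O$-greedy policy for the remaining steps.
- *Single matrix.* At each step $2^\ell$, compute $\hat O$ from all earlier observations. Follow the $\hat O$-greedy policy for the next $2^\ell$ steps, or for the remaining steps if there are fewer.

## 6 Conclusion

We determined the cost of robustness against sensor uncertainty for almost all dynamics. The horizon exponent is $2/3$ when the agent can influence the state and $5/6$ when it cannot. The number of environments enters only through its logarithm. Uncertain transitions admit no sublinear guarantee when observations are fewer than states.

**Limitations.** We assume positive transitions, state-based sensors, and an undiscounted finite horizon, so the bounds do not directly apply to the benchmarks of [1]. The constants depend on the dynamics, and Algorithm 1 calls an exact POMDP planner. Our lower bounds use two actions that share a transition matrix. We leave open whether $2/3$ can be improved when all actions have distinct generic matrices, and which larger exponents occur for exceptional dynamics.

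## A Complete Proofs

### A.1 Proofs from Section 4

**Proof of the lower bounds in Theorem 1.** Fix $T_0\in\mathcal T$ with stationary distribution $\nu$. Since $\nu=\lim_t\bar\nu T_0^t$, we have $\nu\in U_d$. Choose $g\in\mathbb R^S$ with $\|g\|_\infty=1$ and $\nu g=0$. If $\mathcal T$ is not excitable, choose $g$ orthogonal to all of $U_d$.

Set $b=\nu$ and $\theta=\kappa/8$. Two actions $\pm1$ use $T_0$ and pay $\pm\theta g(s)$. Every other matrix has one action, which pays $-1$. The sensors are those in (1), where $k\le H$, $2k\le|Z|$, $2^k\le n$, and $\delta\le\delta_0$ for a sufficiently small constant $\delta_0\le1/2$.

Write $z_t=(j_t,y_t)$ and $Y_t=\sigma_{j_t}y_t$. An agent that knows $\sigma$ can play $a_1=1$ and $a_{t+1}=Y_t$. Every state then has distribution $\nu$, and $\mathbb E[Y_t\mid s_{t+1}]=\delta g(s_{t+1})$. Hence, for a constant $c_0>0$,
$$V^*_{\mathcal M_\sigma}\ge\theta\delta\,\nu(g\circ g)\,(H-1)\ge c_0\delta H.\tag{3}$$
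Now fix any policy, and draw $\sigma$ uniformly. We show that, for suitable $\delta$, its average value $\bar V$ is at most $c_0\delta H/2$.

*Step 1: Beliefs.* Let $\beta_t^\sigma$ be the distribution of $s_{t+1}$ given $h_t$ and $\sigma$. Let $q_t=\nu T_{a_1}\cdots T_{a_t}$ and $\rho=1-\kappa/2$. Each matrix in $\mathcal T$ contracts zero-sum row vectors by a factor of at most $1-\kappa$ in $\ell_1$.

Let $N$ count the actions other than $\pm1$, and let $X=\sum_{t\le H}|q_tg|$. From $q_t-\nu=(q_{t-1}-\nu)T_{a_t}+(\nu T_{a_t}-\nu)$, we obtain
$$X\le\frac{2N}{1-\rho}=\frac{4N}{\kappa}.\tag{4}$$
If $\mathcal T$ is not excitable, then $X=0$, because $q_t\in U_d$.

Bayes' rule gives $\beta^\sigma_t=\Phi_{Y_t}(\beta^\sigma_{t-1}T_{a_t})$, where
$$\Phi_Y(p)=p+\frac{\delta Y D(p)}{1+\delta Y\,pg},\qquad D(p)(s)=p(s)\big(g(s)-pg\big).$$
The map $\Phi_Y-\mathrm{id}$ takes zero-sum values. On distributions, its size and Lipschitz constant are at most $C\delta$. Contraction therefore gives $\|\beta_t^\sigma-q_t\|_1\le C\delta$. Substituting this bound into the recursion yields
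$$\beta^\sigma_t-q_t=(\beta^\sigma_{t-1}-q_{t-1})T_{a_t}+\delta Y_tD(q_t)+\mathcal O(\delta^2),$$
with a zero-sum error term. Unrolling gives, uniformly over histories,
$$\beta_t^\sigma=q_t+\delta\sum_{u\le t}Y_u\,D(q_u)T_{a_{u+1}}\cdots T_{a_t}+\mathcal O(\delta^2).\tag{5}$$

Let $\sigma'$ differ from $\sigma$ only in coordinate $j$. On a common history, the two recursions apply the same map unless $j_t=j$. We choose $\delta_0$ so that $(1+C\delta_0)(1-\kappa)\le\rho$. Then
$$\|\beta_t^\sigma-\beta_t^{\sigma'}\|_1\le C\delta\sum_{u\le t}\rho^{t-u}\mathbf 1[j_u=j].\tag{6}$$

*Step 2: Information about the signs.* Let $P_\sigma$ be the law of $h_H$ in environment $\sigma$, and set $\mu_t^\sigma=\beta_{t-1}^\sigma T_{a_t}g$. Given $(h_{t-1},a_t)$, the observation $(l,y)$ has probability $(1+\delta\sigma_ly\mu_t^\sigma)/(2k)$. In particular, $j_t$ is uniform and independent of the past.

Action probabilities cancel in likelihood ratios. The chain rule and the bound $\mathrm{KL}\le\chi^2$ thus give
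$$\mathrm{KL}(P_\sigma\|P_{\sigma'})\le\frac{2\delta^2}{k}\sum_{t\le H}\mathbb E_\sigma\Big[(\mu_t^\sigma+\mu_t^{\sigma'})^2+(k-1)(\mu_t^\sigma-\mu_t^{\sigma'})^2\Big].\tag{7}$$
Both $|\mu_t^\sigma|$ and $|\mu_t^{\sigma'}|$ are at most $|q_tg|+C\delta$. The sum in (6) is at most $C$ and has mean at most $C/k$, so $\mathbb E_\sigma(\mu_t^\sigma-\mu_t^{\sigma'})^2\le C\delta^2/k$. Therefore (7) is at most $C\delta^2(\mathbb E_\sigma X+\delta^2H)/k$.

If $k=1$ and $\mathcal T$ is not excitable, then $q_tg=0$ and the linear terms in (5) for $\sigma$ and $\sigma'$ are opposite. In this case $|\mu_t^\sigma+\mu_t^{\sigma'}|\le C\delta^2$, and (7) is at most $C\delta^6H$.

From now on, expectations include the uniform choice of $\sigma$. Define
$$\hat\sigma_{j,t}=\mathbb E[\sigma_j\mid h_t],\qquad \Lambda=\frac1k\sum_j\mathbb E|\hat\sigma_{j,H}|.$$
The quantity $\mathbb E|\hat\sigma_{j,H}|$ is the total variation distance between the laws of $h_H$ given $\sigma_j=1$ and given $\sigma_j=-1$. Convexity and Pinsker's inequality give
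$$\Lambda^2\le C\,\frac{\delta^2}{k}\big(\mathbb EX+\delta^2H\big).\tag{8}$$
If $k=1$ and $\mathcal T$ is not excitable, they also give
$$\Lambda^2\le C\delta^6H.\tag{9}$$

*Step 3: Reward.* One observation multiplies the posterior probability of each $\sigma$ by a factor within $4\delta$ of one. Hence $|\hat\sigma_{j,t}-\hat\sigma_{j,t-1}|\le4\delta$. Moreover, $\hat\sigma_{j,t}$ is a martingale, and $j_u$ is uniform given $h_{u-1}$. For $u\le t$, it follows that
$$\mathbb E|\hat\sigma_{j_u,t}|\le\mathbb E|\hat\sigma_{j_u,u-1}|+4\delta(t-u+1)\le\Lambda+4\delta(t-u+1).$$
Averaging (5) over the posterior of $\sigma$ gives
$$\big|\mathbb E[g(s_{t+1})\mid h_t]\big|\le|q_tg|+2\delta\sum_{u\le t}\rho^{t-u}|\hat\sigma_{j_u,t}|+C\delta^2.$$
Given $h_t$, an action $\pm1$ earns at most $\theta$ times this quantity, and every other action earns $-1$. By (4), $\theta X\le N/2$. Summing over $t$, we conclude
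$$\bar V\le C\delta H(\Lambda+\delta)-\tfrac12\mathbb EN.\tag{10}$$

*Step 4: Parameters.* We may assume $\bar V>0$. As $\Lambda\le1$, inequalities (10) and (4) then imply $\mathbb EX\le C\delta H$. Let $k_*=\max\{1,\lfloor K/2\rfloor\}\ge K/4$, and let $\xi\le\delta_0$. We make three choices.

| Dynamics | $k$ | $\delta$ | Bound on $\Lambda^2$ |
|---|---|---|---|
| Any | $k_*$ | $\xi(k/H)^{1/3}$ | $C\delta^3H/k$, by (8) |
| Not excitable | $k_*$ | $\xi(k/H)^{1/4}$ | $C\delta^4H/k$, by (8) with $X=0$ |
| Not excitable | $1$ | $\xi H^{-1/6}$ | $C\delta^6H$, by (9) |

In each row, $\Lambda+\delta\le C\xi$. For a sufficiently small constant $\xi$, (10) gives $\bar V\le c_0\delta H/2$. A policy's worst-case value is at most its average value, so (3) yields $\operatorname{cost}(\mathcal M)\ge c_0\delta H/2$. The three rows give $\Omega(H^{2/3}K^{1/3})$, $\Omega(H^{3/4}K^{1/4})$, and $\Omega(H^{5/6})$. $\square$

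**Proof of the upper bound in Theorem 1.** The cost never exceeds $2H$, so we may assume $K=K_0$. Conditioning on the history and state after $t$ steps shows that $M_{t+t'}(O)\le M_t(O)+M_{t'}(O)$. Thus $V^*_{\mathcal M_i}\le N+M_{H-N}(O_i)$, where $N$ is the exploration length in Algorithm 1.

We apply Proposition 1 conditionally on the history and state at the end of exploration, and then apply Proposition 3(a). The policy $\pi$ of Algorithm 1 satisfies, for every $i$,
$$V^*_{\mathcal M_i}-V^\pi_{\mathcal M_i}\le2N+2B+CH\sqrt{K/N}\le CH^{2/3}K^{1/3}.$$
This bounds $\operatorname{cost}(\mathcal M)$. $\square$

**Proof of Theorem 2.** For (a), let $T_1,T_2$ be the first two matrices of the tuple. The determinant with rows $\bar\nu T_2T_1^j$, for $j=0,\dots,d$, is a rational function of the tuple. As $T_1$ approaches a cyclic permutation and $T_2$ approaches a reset to one state, these rows approach the standard basis. The determinant is therefore nonzero almost everywhere. Its rows lie in $U_d$, which proves (a).

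For (b), Theorem 1 gives the lower bound. Almost every $T$ is positive and satisfies (2). We may again assume $K=K_0$. The law of the observations does not depend on the actions, so Proposition 3(b) applies at the start of each epoch after the first. Subadditivity of $M_t$ and Proposition 1 give
$$V^*_{\mathcal M_i}-V^\pi_{\mathcal M_i}\le C\sum_{\ell\,:\,2^\ell\le H}\Big(1+2^{5\ell/6}+2^{3\ell/4}K^{1/4}\Big)\le C\big(H^{5/6}+H^{3/4}K^{1/4}\big).\qquad\square$$

**Proof of Theorem 3.** Choose a row vector $x$ with $xO=0$ and $\|x\|_\infty=1$. Since $O$ is stochastic, the entries of $x$ sum to zero. In environment $\pm$, draw each next state independently from $p_\pm(s)=(1\pm x(s)/2)/|S|$. Let $b$ be uniform, and let actions $a\in\{\pm1\}$ pay $a\,x(s)$.

In each environment, the matching constant action earns $(H-1)\|x\|_2^2/(2|S|)\ge(H-1)/(2|S|)$.

Now draw the environment uniformly. As $p_+O=p_-O$, its posterior always remains uniform. Given $h_t$, the probability of $s_{t+1}=s$ is then proportional to $O(s)(z_t)$. Since $xO=0$, every policy has average value zero, so the robust value is at most zero. $\square$

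### A.2 Proofs from Section 5

**Proof of Proposition 1.** Write $M_t=M_t(O)$. Let $W_t(p)$ be the optimal $t$-step value under $O$ when the state is drawn from $p$ and emits an observation before the first action. The function $W_t$ is convex and at most $M_t$.

Let $p^*$ maximize $W_t$ among distributions whose entries are all at least $\kappa$. Every transition produces such a distribution. Hence
$$M_t-1\le M_{t+1}\le1+W_t(p^*).$$
For any distribution $p$, we can write $p^*=\kappa p+(1-\kappa)p'$ with $p'$ a distribution. Convexity gives $M_t-2\le\kappa W_t(p)+(1-\kappa)M_t$, so $W_t(p)\ge M_t-2/\kappa$.

Consider a greedy policy with $t+1$ steps left, belief $\beta$, and first action $a$. Its vector of values under $O$, indexed by the true state, is $\alpha=R(\cdot,a)+T_a\omega$. Here the continuation vector satisfies $\omega\le M_t$ and $p\omega=W_t(p)$ for $p=\beta T_a$. Since $p\ge\kappa$ entrywise, $\omega\ge M_t-2/\kappa^2$. Thus all entries of $\alpha$ lie in $[M_{t+1}-B,M_{t+1}]$, whatever $\beta$ is.

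Let $\alpha^z$ be the value vector of the continuation after observation $z$. This continuation is again greedy, so the entries of $\alpha^z$ lie in $[M_t-B,M_t]$. We have
$$\alpha(s)=R(s,a)+\sum_{s',z}T_a(s)(s')\,O(s')(z)\,\alpha^z(s').$$
The rows of $O-O'$ sum to zero, so replacing $O$ by $O'$ changes the right-hand side by at most $B\|O-O'\|$. Telescoping along a run under $O'$ shows that the $t$-step $O$-greedy policy earns at least
$$M_t(O)-B-Bt\|O-O'\|.$$
Exchanging the sensors gives $M_t(O)\ge M_t(O')-B-Bt\|O-O'\|$. The two inequalities prove the claim. $\square$

**Proof of Proposition 2.** We reduce (2) to an algebraic condition on the eigenvectors of $T$. We then verify this condition for one basis and deduce that it holds generically.

*Step 1: Spectral coordinates.* Let $\mathcal P$ be the set of invertible complex matrices with columns $r_0=\mathbf 1,r_1,\dots,r_d$. It is an irreducible variety of dimension $d|S|$. For $P\in\mathcal P$, let $l_0,\dots,l_d$ be the rows of $P^{-1}$. For $x\in\mathbb C^d$, put $f=\sum_{j\ge1}x_jr_j$ and $F=\operatorname{diag}(f)$. Define a quadratic map $Q$ and a cubic map $G$ by
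$$Q_j(x)=(l_0Fr_j)(l_jf),\qquad G_{jk}(x)=(l_0Fr_j)(l_jFr_k)(l_kf),\qquad j,k\in[d].$$
Call $P$ *good* if $Q(x)\ne0$ for all $x\neq0$, and the system
$$v\in\mathbb Cw,\qquad \mathrm DQ(u)w=0,\qquad \mathrm DG(u)w+\tfrac13\mathrm DG(v)w=0\tag{11}$$
has no solution with $w\ne0$ and $(u,v)\ne0$. Here $\mathrm D$ denotes the derivative. The reason for this definition is that, for $v=\tau w$,
$$\begin{aligned}Q(u+v)-Q(u-v)&=2\tau\,\mathrm DQ(u)w,\\ G(u+v)-G(u-v)&=2\tau\big(\mathrm DG(u)w+\tfrac13\mathrm DG(v)w\big).\end{aligned}\tag{12}$$

*Step 2: Good eigenvectors imply (2).* Suppose $T=P\operatorname{diag}(1,\lambda_1,\dots,\lambda_d)P^{-1}$, where $P$ is good and the eigenvalues are distinct and nonzero. Then $l_0=\nu$. For $f$ with $\nu f=0$ and coordinates $x$,
$$\nu FT^tf=\sum_j\lambda_j^tQ_j(x),\qquad \nu FT^tFT^{t'}f=\sum_{j,k}\lambda_j^t\lambda_k^{t'}G_{jk}(x).$$
The matrix $(\lambda_j^t)_{t,j\in[d]}$ is invertible, so $Q(x)$ and $G(x)$ are linear functions of these moments.

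For general $f\in[-1,1]^S$, let $x$ be the coordinates of $f-(\nu f)\mathbf 1$. Expanding the centered moments shows that $Q(x)$ is a polynomial in $\mathbf m_2(f)$ without constant term, and that $G(x)$ is a polynomial in $\mathbf m_3(f)$. These polynomials are Lipschitz on bounded sets. By compactness and homogeneity, $\|Q(x)\|\ge c\|x\|^2$. Together with $|\nu f|^2\le|\nu f|$, this gives the first inequality in (2).

For the second, let $x\ne x'$ correspond to $f,f'$. Set $u=(x+x')/2$ and $v=(x-x')/2=\tau w$, with $\|w\|=1$ and $\tau>0$. The function
$$\|\mathrm DQ(u)w\|+\big\|\mathrm DG(u)w+\tfrac13\mathrm DG(v)w\big\|$$
has a positive minimum on the compact set where $\|w\|=1$, $v\in\mathbb Cw$, and $\|u\|+\|v\|=1$. Its two terms are homogeneous of degrees one and two in $(u,v)$. In our case $\tau\le\|u\|+\|v\|\le C$, so the function is at least $c\tau^2$. By (12),
$$\|Q(x)-Q(x')\|+\|G(x)-G(x')\|\ge c\|x-x'\|^3.$$
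Also $|\nu f-\nu f'|^3\le4|\nu f-\nu f'|$. The second inequality in (2) follows.

*Step 3: A good basis exists.* Let $S=[d+1]$ and $p(s)\propto3^{-s}$. Consider real bases $\mathbf 1,r_1,\dots,r_d$ that are orthonormal in $L^2(p)$, and put $\gamma_{jkm}=\sum_sp(s)r_j(s)r_k(s)r_m(s)$. Then $l_j(s)=p(s)r_j(s)$, so
$$Q_j(x)=x_j^2,\qquad G_{jk}(x)=x_jx_k\sum_m\gamma_{jkm}x_m.$$
We claim that some such basis has the following properties for every nonempty $J\subseteq[d]$:

1. The matrix $(\gamma_{jjm})_{j,m\in J}$ is invertible.
2. For each $j\notin J$, the matrix $(\gamma_{jkm})_{k,m\in J}$ is invertible.

The bases of a fixed orientation form the connected analytic manifold $SO(d)$, and each determinant is analytic on it. Negating a basis vector does not affect invertibility. It thus suffices to find a basis for each determinant separately.

Take the Helmert basis, in which $r_j$ vanishes on states $s<j$, is a nonzero constant on states $s>j$, and has mean zero and norm one. For $m>j$, the function $r_j$ is constant on the support of $r_m$. This gives orthogonality and $\gamma_{jjm}=0$. Further, $\gamma_{jjj}\ne0$ because $p(j)\ne\sum_{s>j}p(s)$. The matrices in property 1 are therefore triangular and invertible.

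For $k,m>1$, we have $\gamma_{1km}=r_1(2)\mathbf 1[k=m]$, which gives property 2 for $j=1$. Permuting the basis handles every other $j$. This proves the claim.

A basis with both properties is good. Clearly $Q(x)\neq0$ for $x\neq0$. Suppose that (11) has a solution with $w\ne0$ and $(u,v)\ne0$. Then $\mathrm DQ(u)w=0$ says that $u$ and $w$ have disjoint supports.

- If $v\ne0$, let $J$ be the support of $v$. For $j\in J$, (12) gives $0=G_{jj}(u+v)-G_{jj}(u-v)=2v_j^2\sum_{m\in J}\gamma_{jjm}v_m$. This contradicts property 1.
- If $v=0$, let $J$ be the support of $u$, and choose $j$ with $w_j\ne0$. For $k\in J$, we have $0=\mathrm DG_{jk}(u)w=w_ju_k\sum_{m\in J}\gamma_{jkm}u_m$. This contradicts property 2.

*Step 4: Almost every $T$ has good eigenvectors.* We use two facts about complex varieties [16, Chapter 1]. Projection along a projective variety preserves Zariski-closed sets. Also, if all nonempty fibers of a morphism from an irreducible variety have dimension at least $d$, then its image has dimension at least $d$ below that of its domain.

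Express $v\in\mathbb Cw$ by the equations $v_jw_k=v_kw_j$. Then (11) is homogeneous in $w$ and, separately, in $(u,v)$. It defines a closed subset of $\mathcal P\times\mathbb P^{d-1}\times\mathbb P^{2d-1}$. Likewise, $Q(x)=0$ defines a closed subset of $\mathcal P\times\mathbb P^{d-1}$. The set $\mathcal B$ of bases that are not good is therefore Zariski-closed. By Step 3, $\dim\mathcal B<d|S|$.

Rescaling $r_1,\dots,r_d$ leaves $Q$ and $G$ unchanged as functions of $f$. Thus the connected group $(\mathbb C^*)^d$ acts freely on $\mathcal B$ and preserves its irreducible components. The map $(P,\lambda)\mapsto P\operatorname{diag}(1,\lambda)P^{-1}$ on $\mathcal B\times\mathbb C^d$ is constant on these $d$-dimensional orbits, so its image has dimension less than $d|S|$.

Matrices with unit row sums form an affine space of dimension $d|S|$. The image therefore lies in the zero set of a nonzero polynomial on this space, and its real points have measure zero. Matrices with a zero or repeated eigenvalue also have measure zero. Step 2 applies to every remaining stochastic matrix. $\square$

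**Proof of Proposition 3.** Let $O$ be the true sensor. Any estimate has error at most $2$, so we may assume that $N$ exceeds a suitable constant.

A *test* is a $[-1,1]$-valued function of the matrices and observations in $2d+1$ consecutive steps. For any $J$ fixed tests and any initial state, their averages over the windows of an $N$-step run satisfy
$$\mathbb E\max_{\text{tests}}\big|\text{empirical average}-\text{stationary mean}\big|\le C\sqrt{\log(2J)/N}.\tag{13}$$
Indeed, two runs that use the same matrices can be coupled to meet with probability at least $\kappa$ per step and to agree afterwards. Changing the current state thus changes the expected sum over all later windows by at most $C$. The sum for each test consequently has bias at most $C$, and its Doob martingale has increments at most $C$. The Azuma–Hoeffding inequality and a union bound give (13).

Given a set of tests, the *best fit* is the candidate whose stationary means are closest to the empirical averages in maximum norm. Its means differ from the true means by at most twice the largest sampling error.

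*(a)* Let $\mathcal F\subseteq\{\pm1\}^Z$ consist of a sign pattern of $O_i(s)-O_{i'}(s)$ for each $i,i',s$. Then $|\mathcal F|\le\min\{2^{|Z|},|S|n^2\}$, and
$$\|O_i-O_{i'}\|=\max_{\varphi\in\mathcal F}\|(O_i-O_{i'})\varphi\|_\infty.$$
For $\varphi\in\mathcal F$ and $w\in\mathcal T^d$, use the test $\varphi(z_t)\,\mathbf 1[\text{the last }d\text{ matrices form }w]$. Its stationary mean is $|\mathcal T|^{-d}\,\bar\nu T_wO\varphi$. Excitability gives $\|f\|_\infty\le C\max_w|\bar\nu T_wf|$ for all $f$. Applying this to $f=(\hat O-O)\varphi$ for the best fit $\hat O$, and using (13), proves (a).

*(b)* We split the data into two halves.

*First half: the row space.* For $t\in[2d]$ and $\varphi,\psi\in[-1,1]^Z$, consider the test $\varphi(z_u)\psi(z_{u+t})$. Its stationary mean $\nu\operatorname{diag}(O\varphi)T^tO\psi$ is bilinear in $(\varphi,\psi)$. For each pair of candidates, the largest difference of means is therefore attained at sign vectors. We keep one maximizing test per pair, which gives at most $\min\{n^2,2d\cdot4^{|Z|}\}$ tests.

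Let $O^\circ$ be the best fit. Let $\zeta$ be the largest difference between the means under $O^\circ$ and $O$, taken over all $(t,\varphi,\psi)$. This maximum is attained by a test we kept, so (13) gives $\mathbb E\zeta\le C\sqrt{K_0/N}$.

Let $W$ be the row space of $O^\circ$. Suppose $\|\varphi\|_\infty\le1$ and $O^\circ\varphi=0$. The choices $\psi=\mathbf 1$ and $\psi=\varphi$ show that $\|\mathbf m_2(O\varphi)\|_\infty\le\zeta$. By (2), $\|O\varphi\|_\infty\le C\sqrt\zeta$. The duality of $\ell_1$ and $\ell_\infty$ now gives, for every $s$,
$$\operatorname{dist}_{\ell_1}(O(s),W)\le C\sqrt\zeta.\tag{14}$$

*Second half: coordinates in the row space.* Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $(W,\|\cdot\|_1)$, and extend the functionals by the Hahn–Banach theorem. We obtain at most $|S|$ pairs $(w_l,\varphi_l)$ with $\|w_l\|_1=\|\varphi_l\|_\infty=1$, such that $x\mapsto\sum_l(x\varphi_l)w_l$ is a projection onto $W$. Its norm is at most $|S|$. By (14),
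$$\Big\|O-\sum_l(O\varphi_l)w_l\Big\|\le C\sqrt\zeta.$$

For each $l$, choose $\hat f_l\in[-1,1]^S$ so that $\mathbf m_3(\hat f_l)$ is closest to the empirical moments of $\varphi_l(z_t)$ in the second half. Conditionally on the first half and its last state, these moments come from at most $C$ fixed tests. Inequalities (13) and (2), with Jensen's inequality, give
$$\mathbb E\sum_l\|\hat f_l-O\varphi_l\|_\infty\le CN^{-1/6}.$$
Finally, let $\hat O$ be the candidate closest to $\sum_l\hat f_lw_l$. Since $O$ is a candidate, this at most doubles the error. Hence
$$\mathbb E\|\hat O-O\|\le C\,\mathbb E\sqrt\zeta+CN^{-1/6}\le C\big((K_0/N)^{1/4}+N^{-1/6}\big).\qquad\square$$
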